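\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Mc}[1]{\cM_{\mathrm{#1}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\lsin}{sl}
\DeclareMathOperator{\Frac}{Frac}

\begin{document}
\title{How Much Memory Can the Conditional Independence Structure of a Stationary Time Series Force?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonparametric methods for learning conditional independence (CI) relations between the components of a stationary Gaussian time series assume that the autocovariance function (ACF) decays. We ask whether this assumption restricts the CI relations themselves. It does, and in discrete steps. Every CI structure can be realized with ACF $O(1/|m|)$, and one explicit structure cannot be realized with ACF $o(1/|m|)$ or with a summable ACF. Every structure that can be so realized also occurs with decay $\exp(-|m|^{\beta})$ for each $\beta<1$. Further structures are lost at exponential decay, beyond exponential decay, and beyond Gaussian decay. In particular, some CI structures of very smooth processes occur in no VARMA model of any order. For the class with decay $\exp(-|m|^{\beta})$, the question whether given CI statements imply another one is decidable for $\beta\leq 1$ and undecidable for $1<\beta<2$. The correlation width that CI statements on $p$ components can force is not bounded by any computable function of $p$.
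\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} $\mathbf{x}[n]$ be a stationary Gaussian vector process with $p$ scalar components. Two components are conditionally independent given a set of others if their entire trajectories are independent given the entire trajectories in that set. The conditional independence graph (CIG) records these relations when all remaining components are conditioned on. The \emph{CI structure} records them for every conditioning set.

Jung \cite{Jung} showed how to learn the CIG without a parametric model. In place of such a model he assumes a bound on a moment $\sum_m h[m]\|\mR[m]\|_\infty$ of the autocovariance function (ACF) $\mR[m]$, where the weight $h$ can be chosen freely. This looks like a purely analytic assumption. Every graph is the CIG of a white process, and the CI structure is unchanged when the components are passed through separate invertible filters, which can alter the ACF drastically.

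We ask whether the choice of $h$ nevertheless affects which CI structures are possible. Put differently, can a finite list of CI statements, none of which mentions time or a lag, force a process to have memory? If so, how much?

\paragraph{Existing Work}
The spectral description of CI between entire series is due to Brillinger \cite{Brillinger} and Dahlhaus \cite{Dahlhaus}, and Markov properties of time series graphs are studied in \cite{Eichler}. Estimation and testing have been developed much further since \cite{Jung}; see, e.g., \cite{Tugnait,Deb,ShiShah}. Assumptions on temporal dependence serve there to control statistical error. We know of no work on their effect on the set of CI structures.

For $p$ jointly Gaussian scalar random variables, which is the white case of our problem, much is known. The structures for $p=4$ are classified in \cite{LM}, and no finite set of rules characterizes them for all $p$ \cite{Sullivant}. The closest result to ours is that of Boege \cite{Boege}. He encodes polynomial systems by CI constraints and shows that the implication problem is decidable, with the complexity of the existential theory of the reals. For discrete variables with unbounded alphabets, implication is undecidable \cite{Li,KY}.

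Our proofs use several ideas from elsewhere. From \cite{Boege} we take the use of a marginal and a conditional independence to impose an orthogonality relation. Orthogonality relations are known to be able to force complex coordinates; see \cite{NS} for recent examples. From Denef \cite{Denef} we take the method of reading off an integer from multiplication on an elliptic curve, with sums of squares expressing the evaluation at a point. Defining constants by a curve of high genus is standard \cite{PZ}, and growth restrictions on entire functions are used for a Diophantine problem in \cite{CGPPV}.

\paragraph{Contribution}
We characterize the realizable CI structures for every ACF decay on the scale $\exp(-|m|^\beta)$, $0\le\beta\le1$, and in the absence of any decay assumption. Exactly three families of structures appear. They are governed by the points, the connected components and the formal arcs of one set of Hermitian matrices, and each family is decidable. We then construct CI statements that force each of the following: long memory, slower than exponential decay, decay no faster than exponential on this scale, and decay no faster than Gaussian on this scale.

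Our main result is that implication becomes undecidable for $1<\beta<2$. Thus a stronger smoothness assumption turns a decidable problem into an undecidable one, although every component is a single scalar series and the spectral density matrix has the fixed size $p\times p$. The integers enter as the number of times that the spectral density winds around an elliptic curve.

For vector autoregressive (VAR) processes we show that the order needed to realize a structure can be exponential in $p$, and that implication is undecidable once the coherence of one pair of components is prescribed. We do not settle decidability for $\beta\geq2$, or for VAR processes without this side condition.

\paragraph{Outline of the Paper}
Section~\ref{sec_problem} defines the process classes. Section~\ref{sec_encoding} translates polynomial equations into CI statements. Section~\ref{sec_main} contains the results on ACF decay, and Section~\ref{sec_var} those on parametric models. The longer proofs are in the appendices.

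\emph{Notation and basic definitions.} We write $j=\sqrt{-1}$. The superscripts $^*$, $^T$ and $^H$ denote entrywise conjugation, transposition and their composition. The largest modulus of an entry of $\mathbf{A}$ is $\|\mathbf{A}\|_\infty$. Functions of the frequency $\theta$ have period one, and $z:=e^{-j2\pi\theta}$. The fraction field of an integral domain $\cA$ is $\Frac\cA$.

\section{Problem Formulation}\label{sec_problem}

All processes are real, zero-mean, stationary and Gaussian. They have a spectral density matrix (SDM) $\mS(\theta)$, which is related to the ACF by
\[
\mR[m]:=\mathrm{E}\{\mathbf{x}[m]\mathbf{x}^T[0]\}=\int_0^1\mS(\theta)e^{j2\pi\theta m}\,d\theta .
\]
The SDM is Hermitian and satisfies $\mS(-\theta)=\mS(\theta)^*$. As in \cite{Jung}, we always impose the following condition.

\begin{assumption}\label{ass_eig}
There are constants $U\geq L>0$, which may depend on the process, such that the eigenvalues of $\mS(\theta)$ lie in $[L,U]$ for almost every $\theta$.
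\end{assumption}

Every measurable matrix function with these properties is the SDM of a process.

A \emph{statement} $t=(a,b|C)$ consists of two distinct indices $a,b$ and a set $C$ of other indices. It \emph{holds} if the series $x_a[\cdot]$ and $x_b[\cdot]$ are independent given $\{x_c[\cdot]\}_{c\in C}$. The CI structure of a process is the set of statements that hold. Let $\Delta_t(\mS)$ be the minor of $\mS$ with rows $a,C$ and columns $b,C$. We recall the criterion of \cite{Brillinger,Dahlhaus}, with a proof that does not need a summable ACF.

\begin{lemma}\label{lem_minor}
The statement $t$ holds if and only if $\Delta_t(\mS(\theta))=0$ for almost every $\theta$.
\end{lemma}
\begin{proof}
The map $x_r[n]\mapsto e^{j2\pi n\theta}\mathbf{e}_r^T$ identifies the closed linear span of the process with the square integrable row functions, under the inner product $\int\mathbf{f}\mS\mathbf{g}^H$. By Assumption~\ref{ass_eig}, the span of the components in $C$ corresponds to the functions supported on the coordinates in $C$. Projection onto it therefore acts separately at each frequency. The residuals of $x_a$ and $x_b$ have the cross-spectrum
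\begin{equation}\label{eq_schur}
S_{ab}-\mS_{aC}\mS_{CC}^{-1}\mS_{Cb}=\Delta_t(\mS)/\det\mS_{CC}.
\end{equation}
By Gaussianity, $t$ holds exactly when this function vanishes almost everywhere.
\end{proof}

For a weight $h$, let $\cM(h)$ be the class of processes whose ACF moment
\[
\mu^{(h)}:=\sum_{m\in\ZZ}h[m]\,\|\mR[m]\|_\infty
\]
is finite. This is the smoothness assumption of \cite{Jung}, with the numerical bound left free. We put $\cM_\beta:=\cM(\exp(|m|^\beta))$ for $\beta>0$ and $\cM_0:=\cM(1)$. We also use the following classes.
\begin{center}
\begin{tabular}{ll}
$\Mc{all}$ & all processes satisfying Assumption~\ref{ass_eig}\\
$\cM_{1/m}$ & $\mR[m]=O(1/|m|)$\\
$\Mc{short}$ & $\mR[m]$ is absolutely summable, or $\mR[m]=o(1/|m|)$\\
$\Mc{exp}$ & $\mR[m]=O(e^{-c|m|})$ for some $c>0$, i.e., the SDM is real-analytic\\
$\Mc{gau}$ & $\mR[m]=O(e^{-m^2/\sigma^2})$ for some $\sigma>0$, which we call a \emph{width} of the process\\
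$\Mc{rat}$ & the SDM is rational in $z$, i.e., the process is VARMA\\
$\Mc{iid}$ & $\mR[m]=\mathbf{0}$ for $m\neq0$
\end{tabular}
\end{center}
We do not impose sparsity of the CIG. Any of our examples can be given a maximum degree much smaller than $p$ by appending independent white components.

Let $\cL$ and $\cT$ be sets of statements. The pair $(\cL,\cT)$ is \emph{realizable} in a class if some process in the class satisfies every statement in $\cL$ and none in $\cT$. Taking for $\cT$ the complement of $\cL$ prescribes the whole CI structure. A \emph{rule} $\cL\Rightarrow t$ \emph{fails} in a class if $(\cL,\{t\})$ is realizable there, and is \emph{valid} otherwise. The \emph{implication problem} of a class is to decide, given $p$ and a rule, whether the rule is valid.

We write $\cM\preceq\cM'$ if every CI structure occurring in $\cM$ occurs in $\cM'$, and $\cM\equiv\cM'$ if the converse holds too. We write $\cM\prec\cM'$ if $\cM\preceq\cM'$ and some rule is valid in $\cM$ but fails in $\cM'$. Finally, let
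\[
V(\cL):=\{\mS\in\CC^{p\times p}\text{ Hermitian positive definite}:\ \Delta_l(\mS)=0\text{ for all }l\in\cL\}.
\]
This set is semialgebraic, contains $\mI$, and is closed under conjugation.

\section{The Encoding Scheme}\label{sec_encoding}

We need a version of the encoding in \cite{Boege} that handles complex conjugation, produces a rule with a single conclusion, and preserves smoothness in $\theta$.

A \emph{system} is a finite set of polynomial equations with integer coefficients in unknowns $y_i$ and their conjugates $y_i^*$. It can be interpreted in any field with an involution. By adding unknowns for intermediate results, we may assume that $y_1=1$ and that every other equation has one of the forms
\[
y_i+y_k=y_l,\qquad y_iy_k=y_l,\qquad y_i^*=y_k .
\]
The \emph{size} of the system is then its number of unknowns plus its number of equations.

\subsection{Construction of the Rule}

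Treat $\pm y_1,\ldots,\pm y_n$ as distinct formal symbols, and abbreviate $\pm y_1$ by $\pm1$. We make a list whose items consist of a pair of indices and two or three triples of symbols:
\begin{equation}\label{eq_list}
\begin{array}{lll}
\text{for each }i: & (3,4); & (y_i,1,1),\ (-1,y_i,1)\\
\text{for each }i: & (3,5); & (y_i,1,1),\ (-1,1,y_i)\\
\text{for }y_i+y_k=y_l: & (3,0); & (y_i,1,1),\ (y_k,1,1),\ (-y_l,1,1)\\
\text{for }y_iy_k=y_l: & (3,4); & (y_i,y_k,1),\ (-y_l,1,1)\\
\text{for }y_i^*=y_k: & (4,5); & (1,y_i,1),\ (1,-1,y_k).
\end{array}
\end{equation}
Let $\Pi$ consist of these triples and all triples obtained from them by changing signs of entries. There are three kinds of components: six \emph{probes} $0,\ldots,5$, five \emph{links} $e_1,\ldots,e_5$, and a \emph{source} $c=(s_1,s_2,\xi,\eta,\zeta)$ for every $(s_1,s_2)\in\{\pm1\}^2$ and $(\xi,\eta,\zeta)\in\Pi$. Thus $p$ is at most a constant times the size of the system. Put $c_i:=(1,1,y_i,1,1)$.

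The set $\cL$ consists of the following statements.
\begin{enumerate}
\item[L1)] Any two probes are marginally independent. So are any two components that are not probes.
\item[L2)] For $a=1,\ldots,5$, the link $e_a$ is marginally independent of each probe other than $a-1$ and $a$, and $(a-1,a|e_a,c_1)$ holds.
\item[L3)] For two sources $c,c'$, the statement $(a,b|c,c')$ holds whenever they have opposite \emph{$(a,b)$-labels}. The labels of a source are
\[
\begin{array}{c|cccccc}
(a,b)&(1,0)&(0,2)&(1,2)&(3,0)&(0,4)&(0,5)\\\hline
\text{label}&s_1&s_2&s_1s_2&\xi&\eta&\zeta
\end{array}
\]
\item[L4)] For each item of \eqref{eq_list}, with pair $(a,b)$, the statement $(a,b|C)$ holds. Here $C$ is a fixed choice of distinct sources, one carrying each triple of the item.
\end{enumerate}
Each triple is carried by four sources, so the choice in L4) is possible even if a triple is repeated. The conclusion of the rule is
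\[
t:=(0,5\,|\,1,2,3,4,e_1,\ldots,e_5).
\]
The value of $y_i$ will be read from a matrix $\mS$ through
\begin{equation}\label{eq_phi}
\Phi_i(\mS):=\frac{S_{3c_i}\,S_{c_i0}\,S_{c_1c_1}}{S_{3c_1}\,S_{c_10}\,S_{c_ic_i}} .
\end{equation}

In the other direction, given values for the unknowns, define a matrix $\mB$ with one row per probe and one column per source or link. The column of the source $(s_1,s_2,\xi,\eta,\zeta)$ is $(1,s_1,s_2,\xi,\eta^*,\zeta^*)^T$. The column of $e_a$ has $1$ in row $a-1$, has $-1$ in row $a$, and is zero elsewhere. For a scalar $\delta$, put
\begin{equation}\label{eq_Sdelta}
\mS^{(\delta)}:=\begin{pmatrix}\mI&\delta\mB\\ (\delta\mB)^H&\mI\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem_encoding}
\begin{enumerate}
\item[(a)] If $\mS\in V(\cL)$ and $\Delta_t(\mS)\neq0$, then the numbers $\Phi_i(\mS)$ are well defined and solve the system in $\CC$.
\item[(b)] If $\mB$ is built from a solution in $\CC$ and $\|\delta\mB\|_2<1$, then $\mS^{(\delta)}\in V(\cL)$. Moreover, $\Delta_t(\mS^{(\delta)})\neq0$ when $\delta\neq0$.
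\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{app_encoding}.
\end{proof}

\subsection{From Matrices to Processes}

Call a ring $\cA$ of real-analytic periodic functions \emph{admissible} if it contains $\RR$, is closed under conjugation, and its members satisfy $f(-\theta)=f(\theta)^*$ for real $\theta$. Then $\Frac\cA$ is a field with the involution $f^*(\theta):=f(-\theta)$. Its constant functions are real.

\begin{lemma}\label{lem_transfer}
Let $\cA$ be admissible. The rule $\cL\Rightarrow t$ of a system fails for some process whose SDM has entries in $\cA$ if and only if the system has a solution in $\Frac\cA$. For any such process, the functions $\Phi_i(\mS(\cdot))$ form a solution.
\end{lemma}
\begin{proof}
Suppose that the rule fails. By Lemma~\ref{lem_minor} and analyticity, $\mS(\theta)\in V(\cL)$ for all $\theta$, and $\Delta_t(\mS(\theta))$ has only finitely many zeros per period. By Lemma~\ref{lem_encoding}(a), the functions $\Phi_i(\mS(\cdot))\in\Frac\cA$ solve the system outside these zeros, hence identically.

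Conversely, take a solution in $\Frac\cA$. Choose a nonzero $\delta\in\cA$ with $\delta y_i,\delta y_i^*\in\cA$ for all $i$, and scale it so that $\|\delta(\theta)\mB(\theta)\|_2\leq1/2$ for real $\theta$. Then \eqref{eq_Sdelta} is an SDM with entries in $\cA$ and eigenvalues in $[1/2,3/2]$. Lemma~\ref{lem_encoding}(b) applies wherever $\delta(\theta)\neq0$, so the rule fails.
\end{proof}

Scaling $\delta$ further makes the ratio $U/L$ of these counterexamples arbitrarily close to one.

\section{Effect of the ACF Decay on the CI Structure}\label{sec_main}

An SDM with CI relations $\cL$ is a map from the frequency circle into $V(\cL)$ that commutes with conjugation. The decay of the ACF determines how freely this map can move. We first treat the range in which this freedom has a finite description. We then turn to faster decay, where the map extends to the whole complex plane and can become rigid.

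\emph{Decidable Part.} Without a decay assumption, the SDM can jump between arbitrary points of $V(\cL)$. A continuous SDM must stay connected to the real matrix $\mS(0)$. An analytic SDM is determined by its Taylor series at $\theta=0$. The next theorem shows that there are no other restrictions.

\begin{theorem}\label{thm_three}
Let $\cL$ and $\cT$ be sets of statements.
\begin{enumerate}
\item[(a)] $(\cL,\cT)$ is realizable in $\Mc{all}$ if and only if no $\Delta_t$, $t\in\cT$, vanishes identically on $V(\cL)$. It is then realizable in $\cM_{1/m}$.
\item[(b)] $(\cL,\cT)$ is realizable in $\Mc{short}$ if and only if $V(\cL)$ has a connected component that contains a real matrix and on which no $\Delta_t$, $t\in\cT$, vanishes identically. It is then realizable in $\cM_\alpha$ for every $0\le\alpha<1$.
\item[(c)] $(\cL,\cT)$ is realizable in $\Mc{exp}$ if and only if there is a formal series $\mathbf{F}(u)=\sum_{k\geq0}\mathbf{F}_ku^k$ with real coefficients such that $\mathbf{F}_k^T=(-1)^k\mathbf{F}_k$, the matrix $\mathbf{F}_0$ is positive definite, and
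\[
\Delta_l(\mathbf{F})=0\quad(l\in\cL),\qquad\Delta_t(\mathbf{F})\neq0\quad(t\in\cT).
\]
It is then realizable in $\cM(e^{c|m|})$ for every $c>0$.
\end{enumerate}
Each of the three conditions is decidable.
\end{theorem}
\begin{proof}
Appendix~\ref{app_three}.
\end{proof}

In particular, the weight $h[m]=|m|$ of \cite{Jung} gives the same CI structures as summability alone.

The encoding of Section~\ref{sec_encoding} cannot distinguish (a) from (b), because the matrices \eqref{eq_Sdelta} are connected to $\mI$. For this we use a different construction, in which the moduli of the relevant correlations can take only two values.

\begin{theorem}\label{thm_long}
There is an explicit rule on $243$ components that is valid in $\Mc{short}$ and fails in $\cM_{1/m}$.
\end{theorem}
\begin{proof}
Appendix~\ref{app_long}.
\end{proof}

Every counterexample to this rule has $\sum_m\|\mR[m]\|_\infty=\infty$ and $\limsup_m|m|\,\|\mR[m]\|_\infty>0$. By Theorem~\ref{thm_three}(a), no CI structure forces slower decay.

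\emph{Undecidable Part.} Let $\cA_{\mathrm{fin}}$ be the admissible ring of all entire periodic functions of finite order with $f(-\theta)=f(\theta)^*$ on $\RR$. Let $\cA_{\mathrm{gau}}$ be the subring of those satisfying $|f(\theta)|\leq K\exp(K(\Im\theta)^2)$ for some $K$. Summing the Fourier series at complex $\theta$ gives, with a constant $K$ depending on the process,
\begin{align}
\|\mS(\theta)\|_\infty&\leq K\exp\big(K|\Im\theta|^{\beta/(\beta-1)}\big)&&\text{in }\cM_\beta,\ \beta>1,\label{eq_order}\\
\|\mS(\theta)\|_\infty&\leq K\exp\big(\pi^2\sigma^2(\Im\theta)^2\big)&&\text{for a process of width }\sigma.\label{eq_width}
\end{align}
So SDMs from $\cM_\beta$, $\beta>1$, have entries in $\cA_{\mathrm{fin}}$. Conversely, an SDM with entries in $\cA_{\mathrm{gau}}$ belongs to $\Mc{gau}$. To see this, shift the integral for $\mR[m]$ to the line $\Im\theta=\pi m/K$.

We use the lemniscatic sine, defined by $\lsin''=-2\lsin^3$, $\lsin(0)=0$ and $\lsin'(0)=1$. The following facts are classical \cite[Ch.~22]{WW}. The function $\lsin$ is odd and elliptic, with $\lsin'^2=1-\lsin^4$ and $\lsin(jx)=j\lsin(x)$. On $\RR$ it has range $[-1,1]$ and a least period $2\varpi$, and $\lsin(x+\varpi)=-\lsin(x)$. Its zeros are simple and form the lattice $\varpi\ZZ[j]$, whose Weierstrass function is $1/\lsin^2$.

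\begin{lemma}\label{lem_rigid}
If $a,w\in\Frac\cA_{\mathrm{fin}}$ satisfy
\begin{equation}\label{eq_lemn}
a^*=-a,\qquad w^*=w,\qquad w^2+a^4=1,
\end{equation}
then $a(\theta)=j\lsin(2\varpi n\theta)$ for an integer $n$. Conversely, for each integer $n$, this function and $w(\theta)=\lsin'(2\varpi n\theta)$ lie in $\Frac\cA_{\mathrm{gau}}$ and satisfy \eqref{eq_lemn}.
\end{lemma}
\begin{proof}
Appendix~\ref{app_rigid}.
\end{proof}

Among real-analytic functions, \eqref{eq_lemn} has a solution for every small odd imaginary $a$. The growth restriction leaves only one $a$ for each integer. This allows CI statements to express Diophantine equations.

\begin{theorem}\label{thm_dioph}
From $P\in\ZZ[X_1,\ldots,X_k]$ one can compute a rule with the following properties.
\begin{enumerate}
\item[(a)] If $P(n_1^2,\ldots,n_k^2)=0$ has an integer solution, the rule fails in $\Mc{gau}$.
\item[(b)] If the rule fails in $\cM_\beta$ for some $\beta>1$, this equation has an integer solution.
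\item[(c)] If the rule fails for a process of width $\sigma$, there is a solution with $\max_i|n_i|\leq2\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app_dioph}.
\end{proof}

\emph{Main Result.} The two parts combine as follows.

\begin{theorem}\label{thm_main}
Let $0\leq\alpha<1<\beta<2<\gamma$. Then
\begin{equation}\label{eq_chain}
\Mc{iid}\prec\Mc{rat}\preceq\cM_\gamma\prec\Mc{gau}\preceq\cM_\beta\prec\cM_1\equiv\Mc{exp}\prec\cM_\alpha\equiv\Mc{short}\prec\cM_{1/m}\equiv\Mc{all}.
\end{equation}
The implication problem is decidable for $\cM_1$ and all classes to its right. It is undecidable for every class $\cM$ with $\Mc{gau}\subseteq\cM\subseteq\cM_\beta$, and the valid rules of such a class are not recursively enumerable.
\end{theorem}
\begin{proof}
The three equivalences and the decidability follow from Theorem~\ref{thm_three}. A rational SDM has a real common denominator $q(z)$ without zeros on the unit circle. Multiplication by $|q(z)|^2$ preserves the CI structure and gives a finitely supported ACF. Hence $\Mc{rat}\preceq\cM_\gamma$. The other relations $\preceq$ follow from inclusions and the three equivalences.

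It remains to give a rule for each strict step. For the first four we use the rule of a system and Lemma~\ref{lem_transfer}.
\begin{enumerate}
\item The system $y^*=-y$, $yy'=1$ has no solution in $\RR$. It is solved by $y=z-z^{-1}$.
\item The system consisting of \eqref{eq_lemn} and $aa'=1$ has a solution in $\Frac\cA_{\mathrm{gau}}$. For a counterexample in $\cM_\gamma$, Lemma~\ref{lem_rigid} shows that the numerator of $a$ in \eqref{eq_phi} is a nonzero entire function vanishing on a lattice. Such a function has order at least two, which contradicts \eqref{eq_order}.
\item The system $a^*=-a$, $aa'=1$, $v^2=1+a^6$ has a solution in the fraction field of the real-analytic functions, with $a=(j/2)\sin2\pi\theta$. By Picard's theorem \cite{Picard}, meromorphic functions on $\CC$ that satisfy the equation of a curve of genus at least two are constant. The curve $v^2=1+a^6$ has genus two. In $\Frac\cA_{\mathrm{fin}}$, therefore, $a$ would be a nonzero real constant, contradicting $a^*=-a$.
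\item The system $y^2+1=0$ has no solution in $\Frac\cA$ for any admissible $\cA$, since constants are real. In $\CC$ it is solved by $y=j$. The matrices $\mS^{(\delta)}$, for small $\delta\geq0$, connect $\mI$ inside $V(\cL)$ to a matrix with $\Delta_t\neq0$. By Theorem~\ref{thm_three}(b), the rule fails in $\cM_\alpha$.
\end{enumerate}
The fifth strict step is Theorem~\ref{thm_long}.

The set of integer polynomials without a zero in nonnegative integers is not recursively enumerable \cite{Mat}. Replacing each unknown by a sum of four squares gives an equation of the form in Theorem~\ref{thm_dioph}. By parts (a) and (b) of that theorem, the equation has no solution exactly when its rule is valid in $\cM$.
\end{proof}

\begin{corollary}\label{cor_width}
There is no computable function $F$ such that every CI structure on $p$ components occurring in $\Mc{gau}$ occurs for a process of width $F(p)$.
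\end{corollary}
\begin{proof}
By Theorem~\ref{thm_dioph}(a) and (c), one could otherwise decide solvability of $P(n_1^2,\ldots,n_k^2)=0$ by trying all $|n_i|\leq2F(p)$.
\end{proof}

\section{Parametric Models}\label{sec_var}

The proof of Theorem~\ref{thm_main} shows that VARMA and moving average processes have the same CI structures. Clearing the denominators of $\mS^{-1}$ instead, and applying the matrix Fej\'er--Riesz factorization, shows that VAR processes have these same structures. By \eqref{eq_chain}, all of these models miss some structures of processes with Gaussian ACF decay, whatever order is allowed. The next result concerns the structures that they do contain.

The squared coherence of two components $r,r'$ is $\kappa:=|S_{rr'}|^2/(S_{rr}S_{r'r'})$. For the bivariate VAR(1) example in \cite[Sec.~II]{Jung}, it equals $\kappa_0(\cos2\pi\theta)$, where
\[
\kappa_0(\chi):=\frac{4(1-\chi^2)}{(3-2\chi)^2}.
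\]

\begin{theorem}\label{thm_var}
\begin{enumerate}
\item[(a)] For every $n\geq1$ there is a rule on $p=O(n)$ components that fails for some VAR process, but for none of order less than $2^n/(6p)$.
\item[(b)] The implication problem is undecidable for the class of VAR processes, of arbitrary finite order, in which two designated components have squared coherence $\kappa_0(\cos2\pi\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app_var}.
\end{proof}

\section{Conclusion}

An ACF moment condition is also an assumption about conditional independence. It leaves every CIG available, but it makes new inference rules valid, and sufficiently fast decay makes the set of valid rules undecidable. The structures that show this rely on exact cancellations, so the results concern what follows from CI statements and not what is typical of data.

Three questions remain. The first is the implication problem for $\beta\geq2$ and for unrestricted VAR processes. By Lemma~\ref{lem_transfer}, the latter contains the Diophantine problem for $\RR(z)$ with the involution $z\mapsto1/z$ but without a symbol for $z$. The second is whether the two relations $\preceq$ in \eqref{eq_chain} are strict. The third is the least number of components at which each strict step appears, which we have not tried to minimize.

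\appendices

\section{Proof of Lemma~\ref{lem_encoding}}\label{app_encoding}

For probes $a,b$ and a component $c$ that is not a probe, put $G_{ab}(c):=S_{ac}S_{cb}/S_{cc}$. Under L1), if $a\neq b$ and $C$ contains no probe, then \eqref{eq_schur} gives
\begin{equation}\label{eq_sum}
\Delta_{(a,b|C)}(\mS)=0\quad\Longleftrightarrow\quad\sum_{c\in C}G_{ab}(c)=0 .
\end{equation}
By the marginal independences in L1) and L2), the submatrix of $\mS$ on $0,e_1,1,e_2,\ldots,e_5,5$ is tridiagonal in this order. Hence
\begin{equation}\label{eq_prod}
\Delta_t(\mS)=\pm\prod_{a=1}^5S_{a-1,e_a}S_{e_a,a}.
\end{equation}

(a) By \eqref{eq_prod} and L2), $G_{a-1,a}(c_1)=-G_{a-1,a}(e_a)\neq0$ for $a=1,\ldots,5$. So $S_{ac_1}\neq0$ for all six probes, and we may define $g_{ab}(c):=G_{ab}(c)/G_{ab}(c_1)$. These numbers satisfy
\begin{equation}\label{eq_rank}
g_{ab}(c_1)=1,\qquad g_{ba}=g_{ab}^*,\qquad g_{ab}\,g_{00}=g_{a0}\,g_{0b},
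\end{equation}
and \eqref{eq_sum} holds with $g$ in place of $G$.

Take a pair $(a,b)$ from L3). Sources with opposite labels have opposite values of $g_{ab}$. Every label occurs together with its negative, so $g_{ab}$ is an odd function of the label alone. It equals $1$ at the label $1$. In particular $g_{10}=s_1$, $g_{02}=s_2$ and $g_{12}=s_1s_2$. By \eqref{eq_rank}, $g_{00}=1$ for every source.

Likewise $g_{30}=X(\xi)$, $g_{04}=Y(\eta)$ and $g_{05}=Z(\zeta)$, where $X,Y,Z$ are odd functions on the symbols with $X(1)=Y(1)=Z(1)=1$. Now \eqref{eq_rank} yields
\[
g_{34}=X(\xi)Y(\eta),\qquad g_{35}=X(\xi)Z(\zeta),\qquad g_{45}=Y(\eta)^*Z(\zeta).
\]
Apply \eqref{eq_sum} to L4). The first two lines of \eqref{eq_list} give $X=Y=Z$. The other three give, respectively,
\[
X(y_i)+X(y_k)=X(y_l),\qquad X(y_i)X(y_k)=X(y_l),\qquad X(y_i)^*=X(y_k).
\]
Since $X(y_i)=g_{30}(c_i)=\Phi_i(\mS)$, this proves (a).

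(b) The matrix $\mS^{(\delta)}$ is positive definite and has all the required zero entries. We have $G_{ab}(c)=|\delta|^2B_{ac}B_{bc}^*$. For a source and a pair in L3), this is $|\delta|^2$ times the value of the label. For the pairs $(3,4)$, $(3,5)$ and $(4,5)$, it is $|\delta|^2$ times $\xi\eta$, $\xi\zeta$ and $\eta^*\zeta$, respectively. Also $G_{a-1,a}(e_a)=-|\delta|^2=-G_{a-1,a}(c_1)$. So all sums \eqref{eq_sum} required by L2)--L4) vanish. Finally, \eqref{eq_prod} equals $\pm|\delta|^{10}$.

\section{Proof of Theorem~\ref{thm_three}}\label{app_three}

\subsection{No Decay Assumption}
Necessity follows from Lemma~\ref{lem_minor}. For sufficiency, choose finitely many matrices in $V(\cL)$ such that each $\Delta_t$, $t\in\cT$, is nonzero at one of them. Let $\mS(\theta)$ take these values on intervals partitioning $(0,1/2)$, and put $\mS(-\theta):=\mS(\theta)^*$. This SDM realizes $(\cL,\cT)$. It is a step function, so $\mR[m]=O(1/|m|)$. The condition is a first-order sentence over $\RR$ and is decidable by Tarski's theorem \cite{BPR}.

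\subsection{Short Memory}
\emph{Necessity.} If the ACF is summable, then $\mS(\theta)$ is a continuous path in $V(\cL)$ through the real matrix $\mS(0)$. The component containing this path has the required property.

Suppose instead that $\|\mR[m]\|_\infty\leq\epsilon_{|m|}/|m|$ for $m\neq0$, where $\epsilon_m$ decreases to zero. Let $P_r$ be the Poisson kernel and let $\mS_r:=P_r\ast\mS=\sum_mr^{|m|}\mR[m]z^m$. For an entry $f=\sum_mf_mz^m$ of $\mS$,
\begin{equation}\label{eq_osc}
P_r\ast|f|^2-|P_r\ast f|^2=\sum_{m,n}f_mf_n\big(r^{|m-n|}-r^{|m|+|n|}\big)z^{m-n}.
\end{equation}
The terms with $mn\leq0$ vanish. So \eqref{eq_osc} is at most
\[
4\sum_{m\geq1}\epsilon_m^2\,\frac{1-r^{2m}}{m}\sum_{n\geq m}\frac{r^{n-m}}{n}.
\]
Put $M:=1/(1-r)$. Then $1-r^{2m}\leq\min\{1,2m/M\}$. The inner sum is at most $M/m$, and for $m\leq M$ it is at most $2+\log(M/m)$. This gives the bound
\[
\frac8M\sum_{m\leq M}\epsilon_m^2\Big(2+\log\frac Mm\Big)+4M\sum_{m>M}\frac{\epsilon_m^2}{m^2},
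\]
which is independent of $\theta$ and tends to zero as $r\to1$.

Let $\mathcal{K}$ be the set of matrices in $V(\cL)$ with eigenvalues in $[L,U]$. It is compact and semialgebraic, so it has finitely many components, at positive distances from each other. Since $\mS(\varphi)\in\mathcal{K}$ almost everywhere, the Frobenius distance satisfies
\[
\operatorname{dist}(\mS_r(\theta),\mathcal{K})^2\leq\int_0^1P_r(\theta-\varphi)\,\|\mS(\varphi)-\mS_r(\theta)\|_F^2\,d\varphi .
\]
The right side is the sum of \eqref{eq_osc} over all entries, so it tends to zero uniformly. For $r_0$ close to one, the connected set $\{\mS_r(\theta):r_0\leq r<1,\ \theta\in\RR\}$ therefore lies in a small neighborhood of a single component $\mathcal{K}_1$.

As $\mS_r\to\mS$ almost everywhere, we get $\mS(\theta)\in\mathcal{K}_1$ almost everywhere. The real matrices $\mS_r(0)$ have a limit point in $\mathcal{K}_1$. The component of $V(\cL)$ containing $\mathcal{K}_1$ thus has the required property.

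\emph{Sufficiency.} Components of semialgebraic sets are connected by continuous semialgebraic paths \cite{BPR}. Take such a path that starts at a real matrix $\mS_0$ and visits, for each $t\in\cT$, a matrix with $\Delta_t\neq0$. By Puiseux expansion at its finitely many singular points, it can be split and reparametrized into consecutive arcs $\boldsymbol{\Gamma}_1,\ldots,\boldsymbol{\Gamma}_k:[0,1]\to V(\cL)$, each analytic in a neighborhood of $[0,1]$.

Fix $s>1$ with $\alpha<1/s$. The Gevrey class of order $s$ contains cutoff functions and is preserved under composition with analytic functions. Its periodic members have Fourier coefficients $O(\exp(-c|m|^{1/s}))$ for some $c>0$ \cite{Rodino}. Choose periodic functions $\phi_1,\ldots,\phi_k$ in this class, with range $[0,1]$ and support in $(0,1/2)$ modulo one, such that $\phi_i=1$ on the support of $\phi_{i+1}$. Put
\[
\mathbf{D}(\theta):=\sum_{i=1}^k\big[\boldsymbol{\Gamma}_i(\phi_i(\theta))-\boldsymbol{\Gamma}_i(0)\big],\qquad\mS(\theta):=\mS_0+\mathbf{D}(\theta)+\mathbf{D}(-\theta)^* .
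\]
Let $\theta\in[0,1/2]$. If all $\phi_i(\theta)$ vanish, then $\mS(\theta)=\mS_0$. Otherwise the sum telescopes to $\mS(\theta)=\boldsymbol{\Gamma}_i(\phi_i(\theta))$, where $i$ is the largest index with $\phi_i(\theta)\neq0$. Every point $\boldsymbol{\Gamma}_i(v)$ with $0<v<1$ is attained, and so by compactness is the whole path. Thus $\mS$ is a continuous SDM with compact range in $V(\cL)$. It realizes $(\cL,\cT)$ and belongs to $\cM_\alpha$.

\emph{Decidability.} Semialgebraic descriptions of the components of $V(\cL)$ can be computed \cite[Ch.~16]{BPR}. The condition is then checked on each by Tarski's theorem.

\subsection{Exponential Decay}
Given a realization in $\Mc{exp}$, expand its SDM at zero in the variable $u=j2\pi\theta$. The coefficients $\mathbf{F}_k=\sum_m(-m)^k\mR[m]/k!$ are real and have the stated symmetry, because $\mR[-m]=\mR[m]^T$. An analytic minor vanishes identically exactly when its Taylor series does. This proves necessity.

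For the converse, write $\mathbf{F}(u)=\mathbf{P}(v)+u\mathbf{Q}(v)$, with $v=u^2$, $\mathbf{P}$ symmetric and $\mathbf{Q}$ antisymmetric. Each minor takes the form $\Delta'+u\Delta''$, where $\Delta'$ and $\Delta''$ are integer polynomials in $v$ and the entries of $\mathbf{P}$ and $\mathbf{Q}$. Artin's approximation theorem \cite{Artin} states that a formal power series solution of such equations can be matched to any finite order by a convergent real solution. Matching to a high enough order preserves $\mathbf{F}_0$ and the conditions $\Delta_t(\mathbf{F})\neq0$. So we may assume that $\mathbf{F}$ converges.

Put $\mS(\theta):=\mathbf{F}(j\epsilon\sin2\pi\theta)$. For small $\epsilon>0$ and real $\theta$, this matrix is Hermitian and close to $\mathbf{F}_0$, and $\mS(-\theta)=\mS(\theta)^*$. It realizes $(\cL,\cT)$. For any $c>0$, it is holomorphic on the strip $|\Im\theta|\leq c$ once $\epsilon$ is small enough. Then $\mR[m]=O(e^{-2\pi c|m|})$.

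The existence of $\mathbf{P}$ and $\mathbf{Q}$ is a first-order sentence about the valued field $\RR((v))$. Indeed, $\mathbf{F}_0$ is positive definite exactly when the leading principal minors of $\mathbf{P}$ are squares of units of $\RR[[v]]$. The element $v$ may be replaced by a quantified uniformizer, since all uniformizers are related by automorphisms. The theory of this valued field is decidable by the Ax--Kochen--Ershov theorem \cite{AK}.

\section{Proof of Theorem~\ref{thm_long}}\label{app_long}

The components are the pairs $(i,x)\in\FF_3\times\FF_3^4$. They form three groups of $81$, according to $i$. We write $[x,y,w]$ for the triangle $\{(0,x),(1,y),(2,w)\}$ and call it \emph{flat} if
\[
x\cdot y+y\cdot w+w\cdot x=0\quad\text{in }\FF_3 .
\]
For $a,b$ in different groups, let $N(a,b)$ be the set of components that complete them to a flat triangle. It is the solution set of one affine equation in $\FF_3^4$. So it is empty or has at least $27$ elements.

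Let $f_1,f_2$ be the first two standard basis vectors of $\FF_3^4$. Put $u:=(0,0)$, $u':=(0,f_1)$ and $d_l:=(1,lf_1+f_2)$ for $l\in\FF_3$. The set $\cL$ consists of
\begin{enumerate}
\item $(a,b|\emptyset)$ for distinct $a,b$ in the same group;
\item $(a,b|C)$ for $a,b$ in different groups and every $C\subseteq N(a,b)$ with $|C|=20$;
\item $(u,u'|d_0,d_1,d_2)$.
\end{enumerate}
The conclusion is $t:=((0,0),(1,0)|\emptyset)$.

\emph{The rule fails in $\cM_{1/m}$.} Let $\omega:=e^{j2\pi/3}$. Let $\boldsymbol{\Omega}$ be the Hermitian matrix that vanishes within groups and has $\Omega_{(i,x),(i+1,y)}=\omega^{x\cdot y}$. The matrix $(\omega^{x\cdot y})_{x,y}$ is $9$ times a unitary matrix, so $\|\boldsymbol{\Omega}\|_2\leq18$. Hence $\mS:=\mI+\boldsymbol{\Omega}/20$ is positive definite.

On a flat triangle, $\Omega_{ac}\Omega_{cb}=\Omega_{ab}$. So $\sum_{c\in C}S_{ac}S_{cb}=20\,\Omega_{ab}/400=S_{ab}$, which gives the statements 2). Statement 3) holds because $\sum_l\Omega_{ud_l}\Omega_{d_lu'}=\sum_l\omega^{-l}=0$. Thus $\mS\in V(\cL)$ and $\Delta_t(\mS)=1/20$, and Theorem~\ref{thm_three}(a) applies.

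\emph{The rule is valid in $\Mc{short}$.} For an arbitrary $\mS\in V(\cL)$, put $Z_{ab}:=20\,S_{ab}/\sqrt{S_{aa}S_{bb}}$. By 1) and 2), $Z_{ab}$ is the average of $Z_{ac}Z_{cb}$ over any $20$ elements of $N(a,b)$. A nonempty $N(a,b)$ has more than $20$ elements, so exchanging one element shows that all these products are equal. Therefore
\[
Z_{ab}=Z_{ac}Z_{cb}
\]
for every flat triangle, in every ordering of its vertices. The three moduli on a flat triangle are consequently all zero or all one.

The triangle $[0,0,0]$ is flat. So $|Z_{(0,0),(1,0)}|$ takes only the values $0$ and $1$, and is constant on each component of $V(\cL)$. Suppose that it equals one. In each of the sequences
\begin{gather*}
[0,0,0],\quad[0,\,lf_1+f_2,\,0];\\
[0,0,0],\quad[f_1,0,0],\quad[f_1,0,-lf_2],\quad[f_1,\,lf_1+f_2,\,-lf_2],
\end{gather*}
all triangles are flat and consecutive ones share an edge. Hence $|Z_{ud_l}|=|Z_{d_lu'}|=1$ for all $l$. By 1) and 3), $\sum_lZ_{ud_l}Z_{d_lu'}=0$. Three numbers from $\{\pm1\}$ cannot sum to zero, so $\mS$ is not real.

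It follows that $\Delta_t$ vanishes on every component that contains a real matrix. Theorem~\ref{thm_three}(b) completes the proof.

\section{Proof of Lemma~\ref{lem_rigid}}\label{app_rigid}

Put $s:=-ja$. The functions $s$ and $w$ are periodic and meromorphic of finite order, and $w^2=1-s^4$. By \eqref{eq_lemn}, both are real on $\RR$ and $s$ is odd. Hence $|s|\leq1$ on $\RR$ and $s(0)=0$. If $s$ is constant, the claim holds with $n=0$.

Otherwise consider $\psi:=s'/w$. At a zero of $w$ of order $k$, the function $s$ takes a value with $s^4=1$ with multiplicity $2k$, so $s'$ vanishes to order $2k-1\geq k$. At a pole of $s$ of order $k$, the functions $s'$ and $w$ have poles of orders $k+1$ and $2k$. Thus $\psi$ is entire. Moreover,
\[
\psi^2=\frac j4\Big(\frac{s'}{s-1}-\frac{s'}{s+1}\Big)\Big(\frac{s'}{s-j}-\frac{s'}{s+j}\Big).
\]
Let $m(r,f)$ be the mean of $\log^+|f|$ on the circle $|\theta|=r$. The lemma on the logarithmic derivative states that $m(r,f'/f)=O(\log r)$ for nonconstant meromorphic $f$ of finite order \cite{Hayman}. So $m(r,\psi^2)=O(\log r)$, and the entire function $\psi^2$ is a polynomial. Being periodic, it is constant.

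We conclude that $s'=\psi w$ with a real constant $\psi\neq0$. Differentiating $w^2=1-s^4$ gives $s''=-2\psi^2s^3$. Since $s(0)=0$ and $s'(0)=\pm\psi$, uniqueness for this differential equation yields $s(\theta)=\lsin(\pm\psi\theta)$. Period one forces $\psi\in2\varpi\ZZ$.

For the converse, \eqref{eq_lemn} follows from the listed properties of $\lsin$. Let $f$ be either of the two functions. It has periods $1$ and $j$, and $f(-\theta)=f(\theta)^*$ on $\RR$. The theta function
\[
\vartheta(\theta):=\sum_{m\in\ZZ}e^{-\pi m^2+j2\pi m\theta}
\]
has period one, vanishes at $(1+j)/2$, and satisfies $\vartheta(\theta+j)=e^{\pi-j2\pi\theta}\vartheta(\theta)$. Choose a finite product $H$ of translates of $\vartheta$ such that $fH$ is entire. Under $\theta\mapsto\theta+j$, the moduli of $H$ and $fH$ are multiplied by $\exp(k_1\Im\theta+k_2)$ for constants $k_1,k_2$. Both are therefore bounded by $K\exp(K(\Im\theta)^2)$ for some $K$. With $\widetilde H(\theta):=H(-\theta^*)^*$, the functions $H\widetilde H$ and $fH\widetilde H$ also have the required symmetry. They lie in $\cA_{\mathrm{gau}}$, and their quotient is $f$.

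\section{Proof of Theorem~\ref{thm_dioph}}\label{app_dioph}

We take the rule of the following system, in the unknowns $a_i,w_i,q_i$ ($0\leq i\leq k$) and $a',\lambda,v,f,g$:
\begin{align}
&a_i^*=-a_i,\quad w_i^*=w_i,\quad w_i^2+a_i^4=1\quad(0\leq i\leq k),\qquad a_0a'=1,\label{eq_D1}\\
&a_i=q_ia_0\quad(1\leq i\leq k),\qquad P(q_1^2,\ldots,q_k^2)=q_0a_0,\label{eq_D2}\\
&v^2=1+\lambda^6,\qquad\sum_{i=0}^kq_iq_i^*+ff^*+gg^*=\lambda^2.\label{eq_D3}
\end{align}

(a) Let $P(n_1^2,\ldots,n_k^2)=0$ and put $n_0:=1$. By Lemma~\ref{lem_transfer}, it suffices to solve the system in $\Frac\cA_{\mathrm{gau}}$. Take $a_i:=j\lsin(2\varpi n_i\theta)$ and $w_i:=\lsin'(2\varpi n_i\theta)$, which lie in this field by Lemma~\ref{lem_rigid}. Define $a'$ and the $q_i$ by \eqref{eq_D1} and \eqref{eq_D2}.

The real zeros of $a_0$ are the points of $\frac12\ZZ$, and they are simple. At each of them $q_i=\pm n_i$ for $i\geq1$, so $P(q_1^2,\ldots,q_k^2)$ vanishes there. Thus none of $q_0,\ldots,q_k$ has a real pole, and all are bounded on $\RR$. Choose a real constant $\lambda$ with $\lambda^2\geq\sum_i|q_i|^2$ on $\RR$, and put $v:=\sqrt{1+\lambda^6}$.

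Let $\rho:=a_0a_0^*=\lsin^2(2\varpi\theta)$, whose range on $\RR$ is $[0,1]$. An even elliptic function is rational in the Weierstrass function of its lattice. Hence each $q_i^2$, $i\geq1$, is a rational function of $\rho$. The coefficients can be taken real, because $q_i$ is real on $\RR$. The same holds for $q_0q_0^*=P(q_1^2,\ldots,q_k^2)^2/\rho$. So
\[
\lambda^2-\sum_{i=0}^kq_iq_i^*=\frac{N(\rho)}{D(\rho)^2}
\]
with real polynomials $N$ and $D\neq0$, where $N\geq0$ on $[0,1]$. The Fej\'er--Riesz factorization of the cosine polynomial $N((1+\cos\varphi)/2)$ gives real polynomials $A,B$ with $N(\rho)=A(\rho)^2+\rho(1-\rho)B(\rho)^2$. Put
\[
f:=\frac{A(\rho)}{D(\rho)},\qquad g:=\frac{a_0w_0}{1+a_0}\,\frac{B(\rho)}{D(\rho)}.
\]
Since $w_0w_0^*=1-\rho^2$ and $(1+a_0)(1+a_0)^*=1+\rho$, we get $ff^*+gg^*=N(\rho)/D(\rho)^2$. This proves \eqref{eq_D3}.

(b) By \eqref{eq_order} and Lemma~\ref{lem_transfer}, the system has a solution in $\Frac\cA_{\mathrm{fin}}$. By Lemma~\ref{lem_rigid}, $a_i=j\lsin(2\varpi\nu_i\theta)$ with integers $\nu_i$, and $\nu_0\neq0$. By Picard's theorem, $\lambda$ is constant. So \eqref{eq_D3} shows that no $q_i$ has a real pole.

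At $\theta=1/(2\nu_0)$ we have $a_0=0$. Then \eqref{eq_D2} gives $\lsin(\varpi\nu_i/\nu_0)=0$, so $n_i:=\nu_i/\nu_0$ is an integer. At $\theta=0$ we have $q_i=n_i$ for $i\geq1$ and $a_0=0$. The last equation in \eqref{eq_D2} gives $P(n_1^2,\ldots,n_k^2)=0$.

(c) Continue with the solution in (b), which is given by \eqref{eq_phi}, and suppose that $\nu_i\neq0$. The numerator $E$ of $a_i$ is a product of three entries of the SDM. By \eqref{eq_width},
\[
\log|E(\theta)|\leq3\pi^2\sigma^2(\Im\theta)^2+O(1).
\]
The function $E$ is not identically zero and vanishes on the lattice $\ZZ[j]/(2\nu_i)$. This lattice has $(4\pi\nu_i^2+o(1))r^2$ points in the disc of radius $r$. Jensen's formula gives
\[
(2\pi\nu_i^2+o(1))\,r^2\leq\tfrac32\pi^2\sigma^2r^2+O(\log r).
\]
Hence $|n_i|\leq|\nu_i|\leq\sigma\sqrt{3\pi}/2\leq2\sigma$.

\section{Proof of Theorem~\ref{thm_var}}\label{app_var}

(a) Take the system $y^*=-y$, $yy'=1$, and add $n$ unknowns defined by successive squarings of $y$. It has size $O(n)$ and is solved by $y=z-z^{-1}$. So its rule fails for a moving average process, and hence for a VAR process.

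Consider a VAR counterexample of order $d$. The function $y$ given by \eqref{eq_phi} is a nonconstant rational function of $z$, so $y^{2^n}$ has degree at least $2^n$. The entries of $\mS^{-1}$ are Laurent polynomials with exponents in $[-d,d]$. Since \eqref{eq_phi} is homogeneous of degree zero, we may evaluate it at the adjugate of $\mS^{-1}$. This expresses $y^{2^n}$ as a quotient of Laurent polynomials with exponents in $[-3pd,3pd]$. Thus $2^n\leq6pd$.

(b) We first extend the encoding so that the unknown $y_2$ is tied to the coherence. Add the designated components $r,r'$. Require both to be marginally independent of each source and link, and $r'$ also of each probe. Let $c$ and $c'$ be sources carrying $(-1,1,1)$ and $(-y_2,1,1)$, and add the statements $(3,0|r,c)$ and $(3,0|r,r',c')$. For a matrix with $\Delta_t\neq0$, and in the notation of Appendix~\ref{app_encoding}, these read
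\[
G_{30}(r)=G_{30}(c_1),\qquad\frac{G_{30}(r)}{1-\kappa}=\Phi_2(\mS)\,G_{30}(c_1).
\]
Write $\chi:=\cos2\pi\theta$. A counterexample in our class therefore yields a solution in $\RR(z)$ with
\begin{equation}\label{eq_pin}
y_2=1/(1-\kappa_0(\chi)).
\end{equation}

Conversely, given such a solution, extend \eqref{eq_Sdelta} as follows. On $\{r,r'\}$, use the SDM of the VAR(1) example. Put $S_{3r}:=\delta S_{rr}$ and $S_{0r}:=\delta$, with the conjugate entries opposite them, and set the other new entries to zero. Then $G_{30}(r)=|\delta|^2$, so the new statements hold. After scaling $\delta$, this is a rational SDM satisfying Assumption~\ref{ass_eig}. Multiplication by a scalar function turns it into the SDM of a VAR process, without changing the CI structure or the coherence. So the extended rule fails in our class exactly when the system has a solution in $\RR(z)$ satisfying \eqref{eq_pin}.

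Denef \cite{Denef} proved that no algorithm decides whether a polynomial $Q(T,Y_1,\ldots,Y_k)$ with integer coefficients has a zero $(Y_1,\ldots,Y_k)$ in the rational function field $\RR(T)$. Given $Q$, regard $T$ as an unknown and form the system
\[
T^*=T,\qquad Y_i^*=Y_i,\qquad Q(T,Y_1,\ldots,Y_k)=0,\qquad y_2\big[(3-2T)^2-4(1-T^2)\big]=(3-2T)^2 .
\]
The elements of $\RR(z)$ fixed by the involution form the field $\RR(\chi)$. Under \eqref{eq_pin}, the last equation excludes $T=3/2$ and is equivalent to $\kappa_0(T)=\kappa_0(\chi)$. It is satisfied by $T=\chi$. Degrees multiply under composition, so every solution $T$ has degree one in $\chi$, and $\RR(T)=\RR(\chi)$. The system thus has a solution satisfying \eqref{eq_pin} exactly when $Q$ has a zero in the rational function field. This reduces Denef's problem to the failure of a rule.

\begin{thebibliography}{99}
\bibitem{Jung} A.~Jung, ``Learning the conditional independence structure of stationary time series: A multitask learning approach,'' arXiv:1404.1361, 2014.
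\bibitem{Brillinger} D.~R. Brillinger, ``Remarks concerning graphical models for time series and point processes,'' \emph{Revista de Econometria}, vol.~16, 1996.
\bibitem{Dahlhaus} R.~Dahlhaus, ``Graphical interaction models for multivariate time series,'' \emph{Metrika}, vol.~51, 2000.
\bibitem{Eichler} M.~Eichler, ``Graphical modelling of multivariate time series,'' \emph{Probab. Theory Related Fields}, vol.~153, 2012.
\bibitem{Tugnait} J.~K. Tugnait, ``On sparse high-dimensional graphical model learning for dependent time series,'' arXiv:2111.07897, 2021.
\bibitem{Deb} N.~Deb, Y.~Kim, and S.~Basu, ``Inference for high-dimensional sparse spectral precision matrices,'' arXiv:2606.07986, 2026.
\bibitem{ShiShah} J.~Shi and R.~D. Shah, ``Conditional independence testing in time series,'' arXiv:2609.20772, 2026.
\bibitem{LM} R.~Ln\v{e}ni\v{c}ka and F.~Mat\'u\v{s}, ``On Gaussian conditional independence structures,'' \emph{Kybernetika}, vol.~43, 2007.
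\bibitem{Sullivant} S.~Sullivant, ``Gaussian conditional independence relations have no finite complete characterization,'' \emph{J. Pure Appl. Algebra}, vol.~213, 2009.
\bibitem{Boege} T.~Boege, ``Incidence geometry in the projective plane via almost-principal minors of symmetric matrices,'' arXiv:2103.02589, 2021.
\bibitem{Li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{KY} L.~K\"uhne and G.~Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.
\bibitem{NS} M.~Navara and K.~Svozil, ``Complex coordinates forced by finite orthogonality hypergraphs in dimension three,'' arXiv:2609.20205, 2026.
\bibitem{Denef} J.~Denef, ``The Diophantine problem for polynomial rings and fields of rational functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~242, 1978.
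\bibitem{PZ} T.~Pheidas and K.~Zahidi, ``Undecidability of existential theories of rings and fields: A survey,'' \emph{Contemp. Math.}, vol.~270, 2000.
\bibitem{CGPPV} D.~Chompitaki, N.~Garcia-Fritz, H.~Pasten, T.~Pheidas, and X.~Vidaux, ``The Diophantine problem for rings of exponential polynomials,'' \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 2022.
\bibitem{WW} E.~T. Whittaker and G.~N. Watson, \emph{A Course of Modern Analysis}, 4th ed. Cambridge Univ. Press, 1927.
\bibitem{Picard} \'E.~Picard, ``D\'emonstration d'un th\'eor\`eme g\'en\'eral sur les fonctions uniformes li\'ees par une relation alg\'ebrique,'' \emph{Acta Math.}, vol.~11, 1887.
\bibitem{Mat} Y.~Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{Rodino} L.~Rodino, \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific, 1993.
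\bibitem{Artin} M.~Artin, ``On the solutions of analytic equations,'' \emph{Invent. Math.}, vol.~5, 1968.
\bibitem{AK} J.~Ax and S.~Kochen, ``Diophantine problems over local fields: III. Decidable fields,'' \emph{Ann. of Math.}, vol.~83, 1966.
\bibitem{Hayman} W.~K. Hayman, \emph{Meromorphic Functions}. Clarendon Press, 1964.
\end{thebibliography}

\end{document}
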